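\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
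\DeclareMathOperator{\sym}{sym}

\title{Sharp Limits on Recovering Multiple Nonlinear Features from Hierarchical Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining helps with new tasks when it finds the features behind the labels. Fu, Wang, Nichani and Lee proved that a three-layer network trained on $f^\star=g^\star\circ\bp$ recovers the span of $r$ balanced quadratic features $\bp$ in $d$ dimensions. For a link $g^\star$ of degree $p$, their bound is informative when $r\ll d^{1/(6p+12)}$. We determine, up to a constant factor, how large $r$ can be. For every fixed feature degree $k\ge2$ and link degree $p\ge 2$, we show that
\begin{itemize}
\item at $r=d/k$, two optimally balanced families of features with \emph{orthogonal} spans can give the \emph{same} target, so recovery is impossible for every learner and every sample size;
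\item for $r\le cd$, the target determines its balanced features, for every polynomial link that uses all of them, and their span can be computed to any precision in polynomial time;
\item for random features and any link with a well-conditioned leading form, polynomial-time recovery continues up to $r=cd^k$, a constant fraction of all features of degree $k$.
\end{itemize}
For $k=2$ the counterexample satisfies all the assumptions that Fu et al.\ place on the target. The positive results replace Gaussian approximation by a restricted isometry property of polynomial multiplication.
\end{abstract}

\section{Introduction}
Much of the value of a trained neural network lies in its hidden representation, since features found while fitting one task can be reused for others. Hierarchical targets give a setting in which this can be proved. Two-layer networks recover several linear features \citep{DLS}, and three-layer networks recover one nonlinear feature \citep{NDL,WNL}. \citet{FWNL} joined these two directions. For a target $g^\star\circ\bp$ with $r$ quadratic features, they showed that one gradient step recovers the span of $\bp$, after which other polynomials of $\bp$ are cheap to learn.

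The number of features is what distinguishes their result, yet its possible range is not understood. They describe their regime as $r\ll d$. Their error bound contains a term $r^{p+2}d^{-1/6}$, which comes from approximating $\bp$ by a Gaussian vector and requires $r\ll d^{1/24}$ even for a quadratic link. The space of quadratic features, meanwhile, has dimension about $d^2/2$. With linear features there is no obstruction at any $r$, because the gradients of the target span the hidden subspace. Products of nonlinear features can be regrouped, as in $(x_1x_2)(x_3x_4)=(x_2x_3)(x_4x_1)$, so a target need not remember how it was built. We therefore ask:
\begin{center}
\emph{\textbf{How many nonlinear features} can be recovered from a hierarchical target,\\ by any method and from any amount of data?}
\end{center}

\subsection{Main Contributions}
We answer this question for features of every fixed degree $k\ge2$.
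\begin{itemize}
\item \textbf{A Barrier at Linearly Many Features.} We construct two families of $d/k$ balanced features that have orthogonal spans and the same sum of squares (Theorem~\ref{thm:lower}). With $O(d)$ features we also construct a target after which transfer to a linear link needs $\Omega(d^k)$ samples, the same order as with no pretraining.
\item \textbf{Exact Recovery up to the Barrier.} For $r\le cd$ balanced features and an arbitrary polynomial link, we recover the link and the features from the target in polynomial time, up to a change of basis (Theorem~\ref{thm:upper}). There is no error floor, no genericity assumption and no condition number. The worst-case threshold is thus $\Theta(d)$ for every $k$.
\item \textbf{A Much Higher Limit for Random Features.} For random features, recovery works up to the largest possible order $r=\Theta(d^k)$, for links of any fixed degree with a well-conditioned leading form (Theorem~\ref{thm:random}).
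\end{itemize}

\subsection{Related Works}
\paragraph{Learning Nonlinear Features.}
After \citet{FWNL}, the closest work is \citet{TDPK}, which studies a spectral method for $r=d^{\epsilon}$ random Hermite features of Gaussian inputs. It controls a projected moment matrix for $\epsilon<1/3$ and leaves recovery of the subspace as a conjecture. \citet{WTDKL} study sequential recovery in a related model. \citet{DKMRT} learn intersections of quadratic threshold functions by finding a useful space of quadratics, without identifying the defining ones. These works concern the cost of learning. We ask when the features are determined at all.

\paragraph{Decomposing Polynomials.}
Special links have been studied for generic or random features. \citet{OT} prove that a generic sum of $r\le d$ squares has a unique decomposition up to rotation. \citet{TB} recovers the span of $r\le d-1$ forms from their sum of squares on an open set of instances, and reports evidence that $\Theta(d^2)$ random quadratics can be handled. Sums of higher powers are generically identifiable in a much larger range \citep{BCMO}. The algorithm of \citet{BHKX} decomposes $\widetilde O(d)$ cubes of random quadratics, and more terms for higher powers. \citet{FP} decompose generic systems of several polynomials that share their inner map. We have a single output and a general link, and in Theorem~\ref{thm:upper} the features are not generic.

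\paragraph{Techniques.}
Our counterexample rests on cyclicity of the trace. For $k=2$, our controlling quantity $\op{\sum_iA_i^2}$ is the one \citet{BR} use to study solvability of quadratic systems. That products of balanced tensors behave like products of independent variables is familiar from composite bosons \citep{COW}, and small overlaps of local projections are used to prove spectral gaps in spin chains \citep{Lemm}. Our algorithm is a tensor hard-thresholding iteration \citep{RSS} with approximate head and tail projections in the sense of \citet{HIS}. Its filtering objective resembles that of \citet{AEP}.

\section{Preliminaries}
\subsection{Notations}
The degrees $k,p\ge2$ are fixed. Constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, depend only on $k$ and $p$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\op{\cdot}$ for the operator norm. The indices of a tensor are called its \emph{positions}. The flattening $[Y]_j$ is the matrix whose rows are indexed by the first $j$ positions of $Y$. The operator $\Sym$ averages over all permutations of the positions. Running times count arithmetic operations and spectral decompositions.

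\subsection{Problem Setup}
\paragraph{Data distribution}
As in \citet{FWNL}, inputs $x$ are uniform on the sphere of radius $\sqrt d$ in $\RR^d$, and labels are noiseless. Let $\cH_n$ be the space of symmetric traceless tensors of order $n$ and $\cP_n$ the orthogonal projection onto it. For any tensor $Y$ of order $n$, the spherical harmonic component of degree $n$ of $\ip{Y}{x^{\otimes n}}$ is $\ip{\cP_nY}{x^{\otimes n}}$. Its $L^2$ norm is $\gamma_n\|\cP_nY\|$, where $\gamma_n^2=n!\,d^n/\prod_{j<n}(d+2j)=\Theta(1)$. We also write $\cP_nf$ for the degree-$n$ component of a function. Put
\[
\cH=\cH_k,\qquad D=\dim\cH=\Theta(d^k),\qquad \Phi(x)=\gamma_k^{-1}\cP_kx^{\otimes k}.
\]
Then $\EE[\Phi\Phi^\top]=I$ on $\cH$, and $\|\Phi(x)\|^2=D$.

\paragraph{Target function}
The target is $f^\star=g^\star\circ\bp$, where $g^\star:\RR^r\to\RR$ has degree at most $p$ and $p_i(x)=\ip{A_i}{\Phi(x)}$ for orthonormal $A_1,\dots,A_r\in\cH$. Let $A:\RR^r\to\cH$ have columns $A_i$. Its range $V$ is the \emph{feature space}, and $\Pi=AA^\top$ projects onto it.

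\begin{assumption}[Balanced features]\label{as:bal}
$\op{[A_i]_j}\le\kappa/\sqrt d$ for all $i\le r$ and $0<j<k$.
\end{assumption}
Taking $j=1$ shows that $\kappa\ge1$.
\begin{assumption}[Nondegenerate link]\label{as:link}
For $z\sim N(0,I_r)$, we have $\EE\,g^\star(z)^2=\Theta(1)$ and $H:=\EE\,\nabla^2g^\star(z)\succeq C_Hr^{-1/2}I$ for a constant $C_H>0$.
\end{assumption}
\begin{assumption}[Preprocessed target]\label{as:pre}
$\cP_0f^\star=0$ and $\|\cP_2f^\star\|_{L^2}\le\kappa_2/\sqrt d$.
\end{assumption}
For $k=2$ these are Assumptions 1--3 of \citet{FWNL}, who allow $\kappa=\mathrm{poly}(\log d)$ and $\kappa_2=\mathrm{poly}(r,\log d)$. Their matrices are our $A_i/\gamma_2$, with $1\le\gamma_2\le\sqrt2$.

Write $g^\star(z)=\sum_{\ell\le p}\ip{G_\ell}{z^{\otimes\ell}}$ with $G_\ell$ symmetric. The \emph{coefficient tensors} $T_\ell=A^{\otimes\ell}G_\ell$ describe the link and the features without reference to a basis:
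\begin{equation}\label{eq:lift}
f^\star(x)=\sum_{\ell\le p}\ip{T_\ell}{\Phi(x)^{\otimes\ell}}.
\end{equation}
The column spaces of $[T_1]_k,\dots,[T_p]_k$ together span $V$, unless $g^\star$ is constant along some direction. Assumption~\ref{as:link} excludes that case.

\paragraph{Transfer learning}
After pretraining on $f^\star$, the learner receives $n_2$ samples of a new target $f=g\circ\bp$. The loss of its output $\hat f$ is $\EE|\hat f-f|$.

\subsection{Technical Background: Slots and Filters}\label{sec:bg}
The $k\ell$ positions of a tensor in $\cH^{\otimes\ell}$ form $\ell$ \emph{slots} of size $k$. Let $\sym$ average over permutations of the slots, and put $\sS^\ell(V)=\sym(V^{\otimes\ell})$. Then $T_\ell\in\sS^\ell(V)$ and $\cH_{k\ell}\subset\sS^\ell(\cH)$. The top harmonic of the $\ell$-th term of \eqref{eq:lift} gives us only
\[
\cA T_\ell,\qquad\text{where}\quad \cA=N_\ell\,\cP_{k\ell},\qquad N_\ell=\frac{(k\ell)!}{k!^{\ell}\,\ell!}.
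\]
The map $\cA$ forgets which positions shared a slot, and recovering the features amounts to undoing it.

Operators on $\cH$ are extended by zero to $(\RR^d)^{\otimes k}$. For such an operator $S$ and a set $a$ of $k$ positions, $S_a$ applies $S$ to those positions. A \emph{filter} is an operator on $\cH$ with $0\preceq S\preceq I$. The partial trace that keeps $j$ positions is denoted $\rho_j$, so that $\rho_j(\sum_iB_iB_i^\top)=\sum_i[B_i]_j[B_i]_j^\top$. We write $\omega_{uv}$ for the orthogonal projection onto $I_d/\sqrt d$ in positions $u,v$.

A \emph{gauge} is a function $\varrho(Q)=\max_j\op{L_j(Q)}$ of $Q\succeq0$, where the $L_j$ are finitely many positive linear maps. It is convex, homogeneous and monotone. Finally, put $\Sigma(Y)=[Y]_k[Y]_k^\top$ and
\[
\cF_S=S^{\otimes\ell}+\sum_{a=1}^{\ell}S^{\otimes(a-1)}\otimes(I-S)\otimes S^{\otimes(\ell-a)}.
\]
These are some of the terms of $(S+(I-S))^{\otimes\ell}$, so $0\preceq\cF_S\preceq I$ for every filter $S$.

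\begin{algo}[Filter and prune]\label{alg}
The input is $F\in\cH_{k\ell}$, a gauge $\varrho$, and $\eps,\zeta>0$. Start from $T^{(0)}=0$ and $\Pi^{(0)}=0$, and repeat for $t=0,1,\dots$:
\begin{enumerate}
\item \textbf{Residual.} Put $Y=F-\cA T^{(t)}$.
\item \textbf{Filter.} Minimize $\tr[\Sigma(Y)(I+Q)^{-1}]$ over $0\preceq Q\preceq\eps^{-2}I$ with $\varrho(Q)\le1$, to additive accuracy $\eps^4\|Y\|^2/64$. Put $S=Q(I+Q)^{-1}$ and $\widetilde T=T^{(t)}+\cF_SY$.
\item \textbf{Prune.} Minimize $\tr[\Sigma(\widetilde T)(I-P)]$ over filters $P$ with $\varrho(P)\le\eps^2$, to additive accuracy $\zeta^2$. Let $\Pi^{(t+1)}$ be the spectral projection of $P$ for $[1/2,1]$, and put $T^{(t+1)}=(\Pi^{(t+1)})^{\otimes\ell}\widetilde T$.
\end{enumerate}
\end{algo}

\section{Main results}
Our first theorem gives the limit beyond which no recovery guarantee can be extended.

\begin{theorem}[Impossibility]\label{thm:lower}
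Let $m\ge2$ be a power of two, $r=2m^2$ and $d\ge kr$.
\begin{enumerate}
\item[(a)] The link $g^\star(z)=(\|z\|^2-r)/\sqrt r$ satisfies Assumption~\ref{as:link}. There are two maps $\bp,\bp'$ of $r$ features each, satisfying Assumption~\ref{as:bal} with $r\kappa^2=d/k$, such that
\[
V\perp V'\qquad\text{and}\qquad g^\star\circ\bp=g^\star\circ\bp'.
\]
The common target has $L^2$ norm $\Omega(1)$.
\item[(b)] Let $d=kr$ be sufficiently large. There is a link of degree six in $2r+1$ variables satisfying Assumption~\ref{as:link}, and a family of feature maps satisfying Assumption~\ref{as:bal} with $\kappa=O(1)$, with the following property. Every learner that knows $f^\star$ and $g^\star$ exactly and receives $n_2\le D/4$ samples of $f=p_{2r+1}$ has, for some member of the family, loss at least $3^{-k}/2$ with probability at least $1/3$.
\end{enumerate}
If $k=2$ and $d=2r$, both targets satisfy Assumption~\ref{as:pre} with $\kappa_2=0$.
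\end{theorem}

The proof is in Appendix~\ref{app:lower}. At $d=kr$, part (a) has the smallest possible value $\kappa=1$. Its link is the one in Remark 1 of \citet{FWNL}. Every rank-$r$ projection $\widehat\Pi$ satisfies $\|\widehat\Pi\Pi\|^2+\|\widehat\Pi\Pi'\|^2\le r$, so every estimate misses half of one of the two feature spaces. The next theorem shows that the example is extremal up to a constant.

\begin{theorem}[Recovery of balanced features]\label{thm:upper}
Suppose Assumption~\ref{as:bal} holds with $r\kappa^2\le cd$, and let $g^\star$ be any polynomial of degree at most $p$. Given $\zeta>0$ and a polynomial $\hat f$ of degree at most $kp$ with $\|\hat f-f^\star\|_{L^2}\le\zeta$, one can compute tensors $\widehat T_\ell$ with
\begin{equation}\label{eq:rec}
\max_{\ell\le p}\|\widehat T_\ell-T_\ell\|\le d^{C}\zeta
\end{equation}
in time polynomial in $d$ and $\log(2+\|\hat f\|_{L^2}/\zeta)$. In particular, two such pairs $(g^\star,\bp)$ with the same target have the same coefficient tensors.
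\end{theorem}

\begin{corollary}\label{cor}
Suppose also that Assumption~\ref{as:link} holds. Almost surely, $rD+\binom{r+p}{p}+1$ samples determine $V$, and $O(d^{kp})$ samples suffice to compute $\Pi$ to accuracy $\delta$ in time $\mathrm{poly}(d,\log(1/\delta))$. Given $V$, any transferred target with a link of degree $q$ is almost surely determined by $\binom{r+q}{q}$ samples.
\end{corollary}

Random features avoid the barrier.

\begin{theorem}[Recovery of random features]\label{thm:random}
For every $\tau\ge1$ there is $c=c(k,p,\tau)>0$ such that the following holds for sufficiently large $d$ and all $r\le cd^k$. Fix a link of degree $p$ for which the $r$ singular values of $[G_p]_1$ lie in $[s,\tau s]$, where $s>0$. Let $A_1,\dots,A_r$ be a uniformly random orthonormal system in $\cH$. With probability at least $1-e^{-cd^k}$, an algorithm that is also given $r$ achieves \eqref{eq:rec}, with the same inputs and running time, whenever $\zeta\le cs$.
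\end{theorem}

These are proved in Appendices~\ref{app:upper} and \ref{app:random}. In Theorem~\ref{thm:random} the lower-order terms of the link are arbitrary. The leading forms $\sum_iz_i^p$ and, for even $p$, $\|z\|^p$ have $\tau=1$. So does every nonzero form invariant under an irreducible group of orthogonal matrices.

\paragraph{Optimality of the thresholds}
By Theorems~\ref{thm:lower} and \ref{thm:upper}, the parameter that decides recoverability is $r\kappa^2/d$. Raising $k$ enlarges the supply of features to $\Theta(d^k)$ but leaves the worst-case threshold at $\Theta(d/\kappa^2)$. Theorem~\ref{thm:random} has optimal order because $r\le D$.

\paragraph{Transfer learning}
With unlimited pretraining, transfer to a linear link costs $O(r)=O(d)$ samples below the threshold. A constant factor above it, Theorem~\ref{thm:lower}(b) raises the cost to $\Theta(d^k)$, which is the cost of regressing on $\Phi$ from scratch.

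\paragraph{The first gradient step}
\citet{FWNL} analyze their gradient step through the operator $\EE[f^\star\Phi\Phi^\top]$. For well-conditioned quadratic links, this operator already reveals the features up to the threshold.

\begin{proposition}\label{prop:step}
Let $k=2$ and $f^\star=\Phi^\top M\Phi-\tr M$ with $M\in\sS^2(V)$. Under Assumption~\ref{as:bal},
\[
\op{\EE[f^\star\Phi\Phi^\top]-2M}\le36\,\frac{r\kappa^2}{d}\,\op{M}.
\]
\end{proposition}

\section{Proof Roadmap}
The counterexample comes from cutting $\tr(X_1X_2X_3X_4)$ in two ways. This trace pairs the entries of $X_1X_2$ with those of $X_3X_4$, and also the entries of $X_2X_3$ with those of $X_4X_1$. For $m\times m$ matrices, both the number of variables and the number of features are $\Theta(m^2)$. The positive results take three stages.

\subsection{Stage 1: Ruling Out Regrouping}
A regrouping makes a new slot overlap an old one partially. The following condition says that no tensor can pass through filters on two such slots.

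\begin{definition}
A family $\cS$ of filters is \emph{$\eps$-separated} if, for all $S,S'\in\cS$ and all $k$-sets of positions $a,b$,
\[
\op{S_aS'_b}\le\eps\ \text{ when }0<|a\cap b|<k,\qquad \op{\omega_{uv}S_a}\le\eps\ \text{ when }u\in a,\ v\notin a.
\]
An \emph{atom of weight $w$} is a tensor $(S^1\otimes\dots\otimes S^\ell)Z$, where $Z\in\cH^{\otimes\ell}$, $\|Z\|\le w$, and every $S^a$ is in $\cS$ except that one may be the identity. That slot is called \emph{free}.
\end{definition}

\begin{lemma}[Restricted isometry]\label{lem:rip}
Let $1\le\ell\le p$. For atoms $Y,Y'$ of weights $w,w'$ in an $\eps$-separated family,
\[
|\ip{Y'}{\cA Y}-\ip{Y'}{\sym Y}|\le C\eps ww'.
\]
\end{lemma}

The free slot is essential. When two balanced spaces are close, their sum can contain very unbalanced directions, so we cannot compare two candidates inside the sum of their feature spaces. One free slot is enough to compare them.

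\begin{lemma}[Differences]\label{lem:diff}
Let $T\in V^{\otimes\ell}$ and $T'\in V'^{\otimes\ell}$, and let $\Pi,\Pi'$ project onto $V,V'$. Then $T-T'$ is a sum of $\ell+1$ atoms of weight $\|T-T'\|$ whose filters are $\Pi$ or $\Pi'$.
\end{lemma}

\subsection{Stage 2: Recovering the Coefficients}
The filter step of Algorithm~\ref{alg} keeps the part of the residual that any admissible feature space could see. Lemmas~\ref{lem:rip} and \ref{lem:diff} show that this part is close to the current error. The prune step stops the feature space from growing.

\begin{proposition}[Linear convergence]\label{prop:conv}
There is $\eps=\eps(k,p)\in(0,1/2]$ with the following property. Let $\varrho$ be a gauge such that
\begin{equation}\label{eq:gauge}
\{\text{filters }S:\varrho(S)\le1\}\text{ is $\eps$-separated},\qquad\text{and}\qquad\varrho(\Pi)\le\eps^2.
\end{equation}
If $2\le\ell\le p$, $T\in\sS^\ell(V)$ and $\|F-\cA T\|\le\zeta$, then Algorithm~\ref{alg} satisfies $\|T^{(t)}-T\|\le2^{1-t}\|F\|+C\zeta$.
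\end{proposition}

\subsection{Stage 3: Choosing the Gauge}
For balanced features, partial traces provide the gauge.

\begin{lemma}\label{lem:sep}
Let $S,S'$ be filters, $j=|a\setminus b|\in\{1,\dots,k-1\}$, $u\in a$ and $v\notin a$. Then
\[
\op{S_aS'_b}^2\le\op{\rho_j(S)}\op{\rho_j(S')},\qquad\op{\omega_{uv}S_a}^2\le\op{\rho_{k-1}(S)}/d.
\]
\end{lemma}

Since $\op{\rho_1(\Pi)}\ge r/d$, this gauge is useless beyond $r=d$. A random subspace nevertheless stays separated up to dimension $cD$. We locate it approximately by a singular value decomposition, and use the distance to that approximation as the gauge.

\begin{proposition}[Spectral initialization]\label{prop:init}
Fix a sufficiently small $\alpha>0$. Take the link and random features of Theorem~\ref{thm:random}, with $r\le\alpha D$ and $d$ large in terms of $\alpha$. With probability at least $1-e^{-c\alpha D}$, the family $\{\Pi\}$ is $C\sqrt\alpha$-separated and the following holds. For every $F\in\cH_{kp}$ with $\|F-\cA T_p\|\le\zeta$, the projection $\widehat\Pi$ onto the top $r$ left singular vectors of $[F]_k$ satisfies
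\[
\op{(I-\widehat\Pi)\Pi}\le C(\tau\sqrt\alpha+\zeta/s).
\]
\end{proposition}

\section{Conclusions and Discussions}
\paragraph{Comparison with \citet{FWNL}}
Theorem~\ref{thm:lower} is consistent with their theorem, whose bound is vacuous at $r=\Theta(d)$. It shows that under their assumptions no better analysis, architecture or sample size can reach $r=d/2$. Our positive results enlarge the range of $r$, remove the error floor, and treat the features of higher degree that they proposed for future work. They use convex programs rather than gradient descent, and the efficient version takes $O(d^{kp})$ samples. We do not improve their sample complexity for small $r$.

\paragraph{Conclusions}
A hierarchical polynomial reveals up to $\Theta(d)$ balanced features in the worst case, and up to $\Theta(d^k)$ random ones. The obstruction is the regrouping of products. Approximate Gaussianity of the features is not needed for recovery.

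\paragraph{Future works}
We have not determined the best constants, nor whether the constant in Theorem~\ref{thm:upper} must depend on $p$. We do not know whether the conditioning hypothesis in Theorem~\ref{thm:random} can be removed. It would also be interesting to obtain exact recovery in these ranges by gradient descent.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Technical Background}
\subsection{Removing Traces}
\begin{lemma}\label{lem:trace}
For every tensor $Y$ of order $n\ge2$, $\|(\Sym-\cP_n)Y\|\le n\max_{u<v}\|\omega_{uv}Y\|$.
\end{lemma}
\begin{proof}
The tensor $R=(\Sym-\cP_n)Y$ is symmetric and orthogonal to $\cH_n$, so $R=\Sym(I_d\otimes Z)$ for a symmetric $Z$. For a permutation $\pi$, the number $\ip{I_d\otimes Z}{\pi(I_d\otimes Z)}$ equals $d\|Z\|^2$, $\|Z\|^2$ or $\|\tr Z\|^2$, according as the two copies of $I_d$ share two, one or no positions. All three values are nonnegative, so $\|R\|^2\ge d\|Z\|^2/\binom n2$. Also $\|R\|^2=\ip{Y}{R}\le\sqrt d\,\|Z\|\max_{u<v}\|\omega_{uv}Y\|$. Combining the two bounds proves the lemma.
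\end{proof}

\subsection{Probabilistic Tools}
\paragraph{Hypercontractivity}
A polynomial $h$ of degree at most $k$ on the sphere satisfies $\|h\|_{L^4}\le3^{k/2}\|h\|_{L^2}$ \citep{Beckner}. By H\"older's inequality,
\begin{equation}\label{eq:hyper}
\|h\|_{L^1}\ge3^{-k}\|h\|_{L^2}.
\end{equation}

\paragraph{Concentration}
Let $U$ be Haar distributed on $SO(D)$, and let $\varphi$ be $L$-Lipschitz for the Frobenius norm. Then $\Pr[\varphi>\EE\varphi+t]\le e^{-cDt^2/L^2}$ \citep[Chapter 5]{Meckes}. If $\varphi\ge0$ is $L$-Lipschitz only on a set $\Omega$ of probability at least $1/2$, then
\begin{equation}\label{eq:conc}
\Pr\big[U\in\Omega,\ \varphi>2\EE\varphi+CL/\sqrt D+t\big]\le e^{-cDt^2/L^2}.
\end{equation}
Indeed, an $L$-Lipschitz extension $\tilde\varphi$ of $\varphi|_\Omega$ satisfies $\EE\tilde\varphi\le\EE[\varphi\mid\Omega]+2\EE|\tilde\varphi-\EE\tilde\varphi|\le2\EE\varphi+CL/\sqrt D$.

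\paragraph{Gaussian matrices}
Let $X$ be a centered matrix with jointly Gaussian entries and at most $n$ rows and columns, $n\ge2$. Let $\sigma^2=\max(\op{\EE XX^\top},\op{\EE X^\top X})$, and let $v^2$ be the operator norm of the covariance matrix of its entries. \citet{BBvH} prove that
\begin{equation}\label{eq:bbvh}
\EE\op{X}\le C(\sigma+v\log^{3/2}n).
\end{equation}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Two Orthogonal Feature Spaces}
Form four $m\times m$ matrices. Each entry of $X_1$ and $X_3$ is a coordinate of $x$, and each entry of $X_2$ and $X_4$ is a product of $k-1$ coordinates. No coordinate is used twice, so $2km^2=kr$ coordinates are used. Put $X_5=X_1$.

Let $O_1,\dots,O_{m^2}$ be the $(\log_2m)$-fold Kronecker products of
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
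\]
They are signed permutation matrices with $\ip{O_i}{O_j}=m\delta_{ij}$. Define $u_1,\dots,u_4\in\RR^{m^2}$ by
\[
u_{s,i}=\tr(O_iX_sX_{s+1})\quad(s=1,2),\qquad u_{s,i}=\tr(O_i^\top X_sX_{s+1})\quad(s=3,4).
\]
Parseval's identity and cyclicity of the trace give
\[
\ip{u_1}{u_3}=m\tr(X_1X_2X_3X_4)=m\tr(X_2X_3X_4X_1)=\ip{u_2}{u_4}.
\]
For a normalizing constant $\nu$, put
\[
\bp=\nu\,(u_1+u_3,\ u_2-u_4),\qquad\bp'=\nu\,(u_1-u_3,\ u_2+u_4).
\]
The cross terms cancel, and therefore
\begin{equation}\label{eq:same}
\|\bp\|^2=\|\bp'\|^2=\nu^2\sum_{s=1}^4\|u_s\|^2=\nu^2m\sum_{s=1}^4\|X_sX_{s+1}\|^2.
\end{equation}

\paragraph{Orthonormality}
Multilinear monomials of a fixed degree are harmonic and pairwise orthogonal, with a common $L^2$ norm $\Theta(1)$. Different values of $s$ use different monomials, and for fixed $s$ the inner product of $u_{s,i}$ and $u_{s,j}$ is proportional to $\ip{O_i}{O_j}$. So the $4m^2$ functions $u_{s,i}$ are orthogonal and have equal norms. For a suitable $\nu=\Theta(r^{-1/2})$, the $2r$ entries of $(\bp,\bp')$ are thus orthonormal. In particular $V\perp V'$.

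\paragraph{Balance}
Since $O_i$ is a signed permutation, each feature is $\nu$ times a signed sum of $r$ monomials in disjoint sets of $k$ variables. After reordering rows and columns, the nonzero part of its $j$-th flattening is block diagonal, with $r\binom kj$ rank-one blocks of equal norm. Hence $\op{[A_i]_j}^2=1/(r\binom kj)\le1/(kr)$, and likewise for $\bp'$. This is Assumption~\ref{as:bal} with $\kappa^2=d/(kr)$.

\paragraph{The target}
We have $\EE g^\star(z)^2=2$ and $H=2r^{-1/2}I$, and \eqref{eq:same} gives $g^\star\circ\bp=g^\star\circ\bp'$. The right side of \eqref{eq:same} contains $4m^2\binom m2$ distinct multilinear monomials of degree $2k$, each with coefficient $2\nu^2m=\Theta(1/m)$. By sign symmetry, each is orthogonal to every other monomial of degree at most $2k$. Thus $\|f^\star\|_{L^2}^2=\Omega(m^2/r)=\Omega(1)$.

Orthonormality gives $\EE f^\star=0$. If $k=2$ and $d=2r$, then $A_i^2=I/d$ and $\tr A_i=0$. By Wick's formula and homogeneity, $\EE[(x^\top A_ix)^2xx^\top]$ is a combination of $I$ and $A_i^2$, so it is scalar. Hence $\cP_2f^\star=0$. This proves (a).

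\subsection{Failure of Transfer}
For $z,z'\in\RR^r$ and $w\in\RR$, let
\[
g^\star(z,z',w)=\frac{\|z\|^2+\|z'\|^2-2r}{\sqrt r}+h(z,z')\,\frac{w^2-1}{\sqrt r},\qquad h=\frac{(\|z\|^2-\|z'\|^2)^2}{4r}.
\]
For Gaussian arguments, $\EE h=1$ and $\EE h^2=O(1)$. It follows that $\EE(g^\star)^2=4+O(1/r)$ and $H=2r^{-1/2}I_{2r+1}$, so Assumption~\ref{as:link} holds.

Let $B$ be uniform on the unit sphere of $W=\cH\cap(V+V')^\perp$, which has dimension $D-2r=(1-o(1))D$. Take the features $(\bp,\bp',\ip{B}{\Phi})$. By \eqref{eq:same}, $h(\bp,\bp')=0$. So the target is twice that of part (a) and does not depend on $B$.

For fixed unit tensors $u,v$ of orders $j$ and $k-j$, we have $\Pr[|\ip{B}{u\otimes v}|>t]\le2e^{-cDt^2}$. A union bound over $1/4$-nets, which contain at most $9^{2d^{k-1}}$ pairs $(u,v)$, shows that Assumption~\ref{as:bal} holds with $\kappa=O(1)$ with probability $1-o(1)$.

Condition on the inputs $x_1,\dots,x_{n_2}$ and on the learner's randomness. Let $L\subset W$ be the span of the projections of the $\Phi(x_i)$ onto $W$. Let $B'$ be obtained from $B$ by negating its component orthogonal to $L$. Then $B'$ has the same law as $B$ and gives the same labels, hence the same output $\hat f$. Since $\dim L\le D/4$, we have $\|B-B'\|\ge1$ with probability $1-o(1)$. On this event \eqref{eq:hyper} gives
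\[
\|\hat f-\ip{B}{\Phi}\|_{L^1}+\|\hat f-\ip{B'}{\Phi}\|_{L^1}\ge3^{-k}.
\]
The two summands have the same law, so the first is at least $3^{-k}/2$ with probability at least $1/2-o(1)$. By averaging, some fixed balanced $B$ makes the learner fail with probability at least $1/3$. \qed

\section{Recovery Theory for Balanced Features}\label{app:upper}
\subsection{Proofs of Lemmas~\ref{lem:rip}, \ref{lem:diff} and \ref{lem:sep}}
\begin{proof}[Proof of Lemma~\ref{lem:rip}]
The permutations of positions that map slots to slots form a fraction $1/N_\ell$ of all permutations. On $\cH^{\otimes\ell}$ their average is $\sym$.

Let $\pi$ be any other permutation. Form the bipartite graph that joins a slot $a$ of $Y'$ to a permuted slot $b$ of $Y$ when $0<|a\cap b|<k$. This graph has an edge. Both families partition the positions into $k$-sets, so every vertex that is not isolated has at least two neighbours. In particular two slots of $Y'$ are not isolated, and one of them, $a$, is not free. One of its neighbours, $b$, is not free either. Write $Y'=S'_aZ'$ and $\pi Y=S_bZ$, with $S,S'\in\cS$, $\|Z'\|\le w'$ and $\|Z\|\le w$. Separation gives $|\ip{Y'}{\pi Y}|\le\eps ww'$. Hence
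\[
|N_\ell\ip{Y'}{\Sym Y}-\ip{Y'}{\sym Y}|\le N_\ell\,\eps ww'.
\]
If $u,v$ lie in the same slot, then $\omega_{uv}Y=0$. Otherwise one of their two slots is not free, and $\|\omega_{uv}Y\|\le\eps w$. By Lemma~\ref{lem:trace}, replacing $\Sym$ by $\cP_{k\ell}$ costs at most $C\eps ww'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
With $\Delta=T-T'$, telescoping gives
\[
\Delta=\Pi'^{\otimes\ell}\Delta+\sum_{a=1}^\ell\big(\Pi'^{\otimes(a-1)}\otimes(I-\Pi')\otimes I^{\otimes(\ell-a)}\big)\Delta.
\]
Each term has norm at most $\|\Delta\|$. In the $a$-th summand, $I-\Pi'$ annihilates $T'$, so $\Delta$ can be replaced by $T$. The slots before $a$ therefore lie in $V'$ and the slots after $a$ lie in $V$. Take slot $a$ to be free.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Write $S=BB^\top$ and $S'=B'B'^\top$ with $\op{B},\op{B'}\le1$ and columns $B_i,B'_l\in\cH$. Then $\op{S_aS'_b}$ is at most the norm of the bilinear form
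\[
\Big\langle\sum_iB_i\otimes y_i,\ \sum_ly'_l\otimes B'_l\Big\rangle=\sum_{i,l}\big\langle[B_i]_j^\top y'_l,\ [B'_l]_j^\top y_i\big\rangle,\qquad y_i,y'_l\in(\RR^d)^{\otimes j}.
\]
By Cauchy--Schwarz its square is at most $\sum_ly_l'^\top\rho_j(S)y'_l\cdot\sum_iy_i^\top\rho_j(S')y_i$, which proves the first bound. The second follows from
\[
\Big\|\omega_{k,k+1}\sum_iB_i\otimes y_i\Big\|^2=\frac1d\Big\|\sum_i[B_i]_{k-1}y_i\Big\|^2\le\frac{\op{\rho_{k-1}(S)}}d\sum_i\|y_i\|^2,\qquad y_i\in\RR^d.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:conv}}
Let $\cS$ be the family in \eqref{eq:gauge}. We first analyze the two convex programs.

\begin{lemma}[Filter step]\label{lem:filter}
We have $S\in\cS$. For every projection $\Pi'$ on $\cH$ with $\varrho(\Pi')\le2\eps^2$ and every slot $b$, $\|(\Pi'(I-S))_bY\|\le\eps\|Y\|$.
\end{lemma}
\begin{proof}
Since $0\preceq S\preceq I$ and $S\preceq Q$, we have $S\in\cS$. Put $\Sigma=\Sigma(Y)$, so that $\tr\Sigma=\|Y\|^2$, and put $R=(I+Q)^{-1}=I-S$. The point $Q'=\Pi'/(2\eps^2)$ is feasible. Let $\varphi(y)$ be the objective at $Q+y(Q'-Q)$ for $y\in[0,1]$. Then
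\[
\varphi'(0)=-\tr[R\Sigma R(Q'-Q)],\qquad\varphi''\le2\eps^{-4}\|Y\|^2,\qquad\varphi\ge\varphi(0)-\eps^4\|Y\|^2/64.
\]
Taylor's formula at $y=\eps^4/8$ gives $-\varphi'(0)\le\|Y\|^2/4$. Since $RQR\preceq I/4$, we obtain $\tr[R\Sigma RQ']\le\|Y\|^2/2$. This says that $\|\Pi'R[Y]_k\|^2\le\eps^2\|Y\|^2$, which is the claim for the first slot. The others follow because $Y$ is symmetric.
\end{proof}

\begin{lemma}[Prune step]\label{lem:prune}
We have $\varrho(\Pi^{(t+1)})\le2\eps^2$ and $\|T^{(t+1)}-T\|\le C(\|\widetilde T-T\|+\zeta)$.
\end{lemma}
\begin{proof}
Thresholding at $1/2$ gives $\Pi^{(t+1)}\preceq2P$, which proves the first claim, and $I-\Pi^{(t+1)}\preceq2(I-P)$. Every step of the algorithm preserves symmetry under permutations of the slots. Since $\Pi$ is feasible,
\[
\|\widetilde T-T^{(t+1)}\|^2\le\ell\tr[\Sigma(\widetilde T)(I-\Pi^{(t+1)})]\le2\ell\big(\tr[\Sigma(\widetilde T)(I-\Pi)]+\zeta^2\big).
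\]
The last trace equals $\|(I-\Pi)[\widetilde T-T]_k\|^2\le\|\widetilde T-T\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Let $\Delta=T-T^{(t)}$ and $e=\eps\|\Delta\|+\zeta$. Both $\Pi$ and $\Pi^{(t)}$ have gauge at most $2\eps^2\le1$. By Lemma~\ref{lem:diff}, $\Delta$ is a sum of $\ell+1$ atoms of weight $\|\Delta\|$ with these two filters. Also $\sym\Delta=\Delta$ and $\|Y-\cA\Delta\|\le\zeta$. Lemma~\ref{lem:rip} therefore gives $|\ip{Y'}{Y-\Delta}|\le Cew$ for every atom $Y'$ of weight $w$. The operator $\cF_S$ is self-adjoint, and $\cF_SZ$ is a sum of $\ell+1$ atoms of weight $\|Z\|$. Hence
\begin{equation}\label{eq:two}
\|\cF_S(Y-\Delta)\|\le Ce,\qquad|\ip{\Delta}{Y-\Delta}|\le Ce\|\Delta\|.
\end{equation}

Next, $I-\cF_S$ is a sum of tensor products of $S$ and $I-S$, each with at least two factors $I-S$. Pair one such product with one atom of $\Delta$. At least one factor $I-S$ falls on a slot that is not free, and the atom is fixed by $\Pi$ or by $\Pi^{(t)}$ on that slot. Lemma~\ref{lem:filter} and the bound $\|Y\|\le N_\ell\|\Delta\|+\zeta$ give
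\[
|\ip{\Delta}{(I-\cF_S)Y}|\le C\eps\|\Delta\|\|Y\|\le Ce\|\Delta\|.
\]
Since $0\preceq I-\cF_S\preceq I$, this and \eqref{eq:two} imply
\begin{align*}
\|(I-\cF_S)\Delta\|^2&\le\ip{\Delta}{(I-\cF_S)\Delta}\\
&=\ip{\Delta}{(I-\cF_S)Y}-\ip{\Delta}{Y-\Delta}+\ip{\Delta}{\cF_S(Y-\Delta)}\le Ce\|\Delta\|.
\end{align*}
Thus $\|\widetilde T-T\|=\|\cF_SY-\Delta\|\le Ce+C\sqrt{e\|\Delta\|}$. None of the constants depends on $\eps$. For a small enough $\eps$, Lemma~\ref{lem:prune} and the AM--GM inequality give
\[
\|T^{(t+1)}-T\|\le\tfrac12\|T^{(t)}-T\|+C\zeta.
\]
Finally $T$ is an atom of weight $\|T\|$, so $\|T\|^2\le2\ip{T}{\cA T}$ by Lemma~\ref{lem:rip}. Hence $\|T\|\le2(\|F\|+\zeta)$, and the claim follows by induction.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:descent}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eps$ from Proposition~\ref{prop:conv}, $c=\eps^3$, and
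\[
\varrho(Q)=\eps^{-1}\max_{0<j<k}\op{\rho_j(Q)}.
\]
Assumption~\ref{as:bal} gives $\op{\rho_j(\Pi)}\le r\kappa^2/d\le\eps^3$, so $\varrho(\Pi)\le\eps^2$. Since $r\kappa^2\ge1$, we also have $d\ge1/\eps$. Lemma~\ref{lem:sep} now gives \eqref{eq:gauge}.

The rest of the proof uses only \eqref{eq:gauge}. We recover $T_p,\dots,T_0$ in this order. At level $\ell$, subtract $\sum_{\ell'>\ell}\ip{\widehat T_{\ell'}}{\Phi^{\otimes\ell'}}$ from $\hat f$. Take the tensor of the harmonic component of degree $k\ell$ and multiply it by $N_\ell\gamma_k^\ell$. Terms of \eqref{eq:lift} below level $\ell$ do not contribute. Since $\|\Phi\|^2=D$, the result $F_\ell$ satisfies
\[
\|F_\ell-\cA T_\ell\|\le C\zeta+CD^{p/2}\sum_{\ell'>\ell}\|\widehat T_{\ell'}-T_{\ell'}\|.
\]
For $\ell\le1$ we have $\cA T_\ell=T_\ell$, and we put $\widehat T_\ell=F_\ell$. For $\ell\ge2$ we run Algorithm~\ref{alg} with noise level $\zeta_\ell=C'(C'D^{p/2})^{p-\ell}\zeta$, for $O(\log(2+\|F_\ell\|/\zeta_\ell))$ iterations. If $C'$ is large enough, downward induction and Proposition~\ref{prop:conv} give $\|F_\ell-\cA T_\ell\|\le\zeta_\ell$ and $\|\widehat T_\ell-T_\ell\|\le C\zeta_\ell$. This proves \eqref{eq:rec}.

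All tensors that occur have $d^{O(1)}$ entries and norm at most $d^C(\|\hat f\|_{L^2}+\zeta)$. Both programs are convex. Their feasible sets are bounded, are given by linear matrix inequalities, and contain a ball of radius $d^{-C}$ around a multiple of $I$. The ellipsoid method therefore solves them within the stated time. The algorithm uses only $\hat f,\zeta,k,p$, so taking $\hat f=f^\star$ and $\zeta\to0$ proves uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A polynomial that is not identically zero on the sphere is nonzero almost everywhere. Hence an element of a known $n$-dimensional space of polynomials is almost surely determined by $n$ samples, through a linear system. This proves the statement on transfer, and shows that $O(d^{kp})$ samples give $f^\star$. For $\xi$ standard Gaussian in $\cH$,
\[
AHA^\top=\EE\,\nabla_\xi^2\sum_{\ell\le p}\ip{T_\ell}{\xi^{\otimes\ell}}.
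\]
The right side is a linear function of the $T_\ell$ with norm at most $d^C$. The left side has range $V$, and its nonzero eigenvalues are at least $C_H/\sqrt r$. Theorem~\ref{thm:upper} and the Davis--Kahan theorem give $\Pi$ to any accuracy.

For the first statement, the Zariski closure of the set of all targets has dimension at most $n_0=rD+\binom{r+p}p$. Consider the subvariety that is consistent with the samples seen so far. Each of its irreducible components other than $\{f^\star\}$ contains some $f\ne f^\star$, which the next sample almost surely excludes. So each sample lowers the largest dimension of such a component, and after $n_0+1$ samples only $f^\star$ remains. It determines $V$ by Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
Write $M=\sum_iA_i\otimes B_i$ with $B_i=MA_i$, and regard $A_i,B_i$ as symmetric $d\times d$ matrices. Let $W,W'\in\cH$ have norm one. Wick's formula and homogeneity give
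\begin{align*}
\EE[f^\star\ip{W}{\Phi}\ip{W'}{\Phi}]={}&(\lambda-1)(\tr M)\ip{W}{W'}+2\lambda\ip{W}{MW'}\\
&+4\lambda\sum_i\tr\big(A_iB_iWW'+A_iB_iW'W+A_iWB_iW'\big),
\end{align*}
where $\lambda=\frac{d(d+2)}{(d+4)(d+6)}\in[1-8/d,1]$. We have $\sum_iA_i^2\preceq(r\kappa^2/d)I$ and $\sum_iB_i^2=\rho_1(M^2)\preceq\op{M}^2\sum_iA_i^2$. By Cauchy--Schwarz, each of the three sums of traces is at most $(r\kappa^2/d)\op{M}$ in absolute value. The total deviation from $2\ip{W}{MW'}$ is thus at most $(8r+16+12r\kappa^2)\op{M}/d$. \qed

\section{Recovery Theory for Random Features}\label{app:random}
Fix an orthonormal basis of $\cH$, and let $A$ be the first $r$ columns of a Haar matrix $U\in SO(D)$. Let $\overline\Pi\succeq\Pi$ project onto its first $\bar r=\lfloor\alpha D\rfloor$ columns, where $\alpha\le1/16$. The constants below do not depend on $\alpha$, and $d$ is large in terms of $\alpha$.

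\subsection{Separation of a Random Subspace}
Let $\beta$ be the supremum of $\|\overline\Pi(u\otimes v)\|$ over $0<j<k$ and unit tensors $u,v$ of orders $j$ and $k-j$. Summing over an orthonormal basis of tensors $v$ gives
\begin{equation}\label{eq:beta}
\op{\rho_j(\overline\Pi)}\le\beta^2d^{k-j}.
\end{equation}

\begin{lemma}\label{lem:randsep}
With probability at least $1-e^{-c\alpha D}$, we have $\beta\le4\sqrt\alpha$ and $\{\overline\Pi\}$ is $C\sqrt\alpha$-separated.
\end{lemma}
\begin{proof}
For fixed $u,v$, the function $\|\overline\Pi(u\otimes v)\|$ is $1$-Lipschitz in $U$ and has mean at most $\sqrt\alpha$. It exceeds $2\sqrt\alpha$ with probability at most $e^{-c\alpha D}$. A union bound over $1/4$-nets, with at most $9^{2d^{k-1}}$ pairs for each $j$, proves the bound on $\beta$. It also gives $\EE\beta^2\le C\alpha$, because $\beta\le1$. By \eqref{eq:beta} and Lemma~\ref{lem:sep}, the separation condition on $\omega_{uv}$ holds with constant $\beta$.

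It remains to bound $\mu=\op{\overline\Pi_a\overline\Pi_b}$, where $|a\setminus b|=j$ and $0<j<k$. Realize the range of $\overline\Pi$ as the span of the $\bar r$ columns $\Gamma_i$ of a matrix $\Gamma$, drawn independently from $N(0,D^{-1}I)$ on $\cH$. With probability $1-e^{-cD}$ we have $\Gamma^\top\Gamma\succeq I/4$. On this event $\mu\le4\op{X(\Gamma,\Gamma)}$, where
\[
X(\Gamma,\Gamma')_{(i,y'),(y,l)}=\sum_{z}\Gamma_i(y,z)\,\Gamma'_l(y',z).
\]
Here $y,y'$ are multi-indices of length $j$, and $z$ has length $k-j$. The mean of $X(\Gamma,\Gamma)$ consists of diagonal blocks $D^{-1}\rho_j(\cP_k)$, so its norm is at most $d^{k-j}/D=O(1/d)$.

Let $\Gamma'$ be an independent copy of $\Gamma$, and let $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$. Then $X(\Gamma,\Gamma)-X(\Gamma',\Gamma')=X(\Gamma_+,\Gamma_-)+X(\Gamma_-,\Gamma_+)$. Two applications of Jensen's inequality give
\[
\EE\op{X(\Gamma,\Gamma)-\EE X(\Gamma,\Gamma)}\le2\EE\op{X(\Gamma,\Gamma')}\le2\EE\op{X(\widetilde\Gamma,\Gamma')},
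\]
where $\widetilde\Gamma\in\RR^{d^k\times\bar r}$ has independent $N(0,1/D)$ entries and $\Gamma=\cP_k\widetilde\Gamma$.

Given $\Gamma'$, the matrix $X=X(\widetilde\Gamma,\Gamma')$ is centered Gaussian, with
\[
\EE XX^\top=\frac{d^j}D\,I\otimes\rho_j(\Gamma'\Gamma'^\top),\qquad\EE X^\top X=\frac{\bar r}D\,I\otimes\Gamma'^\top\Gamma'.
\]
The covariance of its entries is block diagonal in $(i,y)$, and each block has norm $D^{-1}\op{\rho_{k-j}(\Gamma'\Gamma'^\top)}$. Let $\beta'$ be the value of $\beta$ for the span of $\Gamma'$. By \eqref{eq:beta}, the parameters in \eqref{eq:bbvh} satisfy
\[
\sigma\le C\op{\Gamma'}(\beta'+\sqrt\alpha),\qquad v\le C\op{\Gamma'}/\sqrt d.
\]
Since $\EE\op{\Gamma'}^2\le C$ and $\mu\le1$, we conclude that $\EE\mu\le C\sqrt\alpha$. Finally $\mu$ is $4$-Lipschitz in $U$, so $\mu\le\EE\mu+\sqrt\alpha$ with probability at least $1-e^{-c\alpha D}$.
\end{proof}

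\subsection{Proof of Proposition~\ref{prop:init}}
Since $\Pi=\overline\Pi\Pi=\Pi\overline\Pi$, separation of $\{\Pi\}$ follows from Lemma~\ref{lem:randsep}. Write $T=T_p=A^{\otimes p}G_p$. Call a permutation of the positions \emph{mixing} if the positions it moves to the first $k$ places do not form a slot. Put
\[
\cR=\frac1{(kp)!}\sum_{\pi\text{ mixing}}\pi-(\Sym-\cP_{kp}),\qquad\theta=p\Big/\binom{kp}k.
\]
Then $\op{\cR}\le2$, $\cR$ commutes with rotations of $\RR^d$, and
\begin{equation}\label{eq:split}
\cP_{kp}T=\theta\,(I\otimes\Sym)T+\cR T,
\end{equation}
where $I\otimes\Sym$ symmetrizes the last $k(p-1)$ positions.

\paragraph{The signal}
The matrix $M=[(I\otimes\Sym)T]_k$ has its columns in $V$. For a unit $B\in V$, the tensor $Z=B^\top[T]_k$ lies in $\sS^{p-1}(V)$ and has norm at least $s$. For small $\alpha$, Lemma~\ref{lem:rip} gives $\|B^\top M\|=\|\Sym Z\|\ge\|\cP_{k(p-1)}Z\|\ge cs$. Hence $MM^\top\succeq c^2s^2\Pi$.

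\paragraph{The remainder}
For a unit $B\in\cH$, let $\varphi_B(U)=\|B^\top[\cR T]_k\|$. By \eqref{eq:split}, $[\cR T]_k$ has its columns in $\cH$. The law of $T$ is rotation invariant, so the symmetric operator $\EE\,\Sigma(\cR T)$ commutes with $SO(d)$. It is scalar because $\cH$ is irreducible. Therefore
\[
\EE\varphi_B^2=\EE\|\cR T\|^2/D\le4r\tau^2s^2/D\le4\alpha\tau^2s^2.
\]

We next show that $\varphi_B$ is $C\sqrt\alpha\,\tau s$-Lipschitz on $\Omega=\{\beta\le4\sqrt\alpha\}$. For $U,U'\in\Omega$,
\[
T-T'=\sum_{a=1}^pZ^a,\qquad Z^a=\big(A'^{\otimes(a-1)}\otimes(A-A')\otimes A^{\otimes(p-a)}\big)G_p.
\]
Here $\|Z^a\|\le\tau s\|U-U'\|$, and $Z^a$ is fixed by $\overline\Pi$ or $\overline\Pi'$ on every slot other than $a$. By Lemmas~\ref{lem:sep} and \ref{lem:trace} and by \eqref{eq:beta}, $\|(\Sym-\cP_{kp})Z^a\|\le C\sqrt\alpha\|Z^a\|$.

If $\pi$ is mixing, the first $k$ positions partially overlap at least two permuted slots. On one of them, say $b$, the tensor $\pi Z^a$ is fixed by $\overline\Pi$ or $\overline\Pi'$, and we may assume it is $\overline\Pi$. Suppose $b$ has $j$ positions outside the first $k$. For every unit tensor $u$ on those positions,
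\[
\|\overline\Pi_b(B\otimes u)\|^2=\sum_{y}\|\overline\Pi(B(y,\cdot)\otimes u)\|^2\le\beta^2\sum_y\|B(y,\cdot)\|^2=\beta^2,
\]
where $y$ runs over multi-indices of length $j$. Taking adjoints gives $\|B^\top[\pi Z^a]_k\|\le4\sqrt\alpha\|Z^a\|$. Averaging over $\pi$ and summing over $a$ proves the Lipschitz bound.

Apply \eqref{eq:conc} with $t$ a large constant times the Lipschitz constant, and take a union bound over a $1/2$-net of at most $5^D$ tensors $B$. Outside an event of probability $e^{-D}$, we obtain on $\Omega$ that $\op{[\cR T]_k}\le C\sqrt\alpha\,\tau s$.

\paragraph{The singular space}
By \eqref{eq:split}, $[F]_k/N_p$ differs from the rank-$r$ matrix $\theta M$ by at most $e=C\sqrt\alpha\,\tau s+\zeta$ in operator norm. Its $(r+1)$-st singular value is therefore at most $e$, and $\theta\op{(I-\widehat\Pi)M}\le2e$. Since $MM^\top\succeq c^2s^2\Pi$, this gives $\op{(I-\widehat\Pi)\Pi}\le Ce/s$. \qed

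\subsection{Proof of Theorem~\ref{thm:random}}
Take $\eps$ from Proposition~\ref{prop:conv} and put $\delta=\eps/8$. Compute $F_p$ as in Appendix~\ref{app:descent}, and from it the projection $\widehat\Pi$. Choose $\alpha$, and then $c$, small in terms of $k,p,\tau$. With the required probability, Proposition~\ref{prop:init} shows that $\{\Pi\}$ is $\eps/2$-separated and that $\op{(I-\widehat\Pi)\Pi}\le\eps\delta$. The two projections have equal rank, so also $\op{(I-\Pi)\widehat\Pi}\le\eps\delta$. Use the gauge
\[
\varrho(Q)=\delta^{-2}\op{(I-\widehat\Pi)Q(I-\widehat\Pi)}.
\]
Then $\varrho(\Pi)\le\eps^2$. If $S$ is a filter with $\varrho(S)\le1$, then $S^2\preceq S$ gives $\op{(I-\widehat\Pi)S}\le\delta$, and hence $\op{(I-\Pi)S}\le2\delta$. For two such filters, and positions as in the definition of separation,
\[
\op{S_aS'_b}\le\op{\Pi_a\Pi_b}+4\delta\le\eps,\qquad\op{\omega_{uv}S_a}\le\op{\omega_{uv}\Pi_a}+2\delta\le\eps.
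\]
So \eqref{eq:gauge} holds, and the descent through the degrees in Appendix~\ref{app:descent} applies with this gauge. \qed

\end{document}
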